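# On adaptive estimation in partial linear models without sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the parametric component of a partial linear model by penalized least squares, with the smoother chosen on the whole sample by $C_p$ or by generalized cross-validation. The linear regressors are fixed, centred and of leverage $O(1/n)$, and the other covariates are exchangeable. For Gaussian noise and series smoothers in a bounded basis, we show that this choice attains the second order risk of the oracle, provided that $n$ times the oracle's integrated error exceeds a power of $\log n$. This answers a question of Golubev and Härdle, whose theorem requires sample splitting. A nonasymptotic version allows effective dimensions proportional to $n$ under generalized cross-validation. For projections, and for commuting smoothers with a spectral gap, it also allows non-Gaussian noise with a regular density and exponential tails. For two-point noise the conclusion can fail.

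## 1 Introduction

Suppose that we observe

$$Y_i=\theta^TZ_i+m(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $\theta\in\mathbf R^d$ is the parameter of interest and $m$ is an unknown nuisance function. The errors are i.i.d., have mean zero and variance $\sigma^2$, and are independent of the $X_i$. The $X_i$ are i.i.d. or, more generally, exchangeable. The $Z_i$ are the columns of a deterministic $d\times n$ matrix $Z$ with

$$\sum_i Z_i=0,\qquad \max_i Z_i^T(ZZ^T)^{-1}Z_i\le C_0/n .\tag{2}$$

The smoothers below leave constants unpenalized, so centring the $Z_i$ does not alter the estimators. We measure accuracy by

$$\mathcal M(\hat\theta)=(ZZ^T)^{1/2}\,\mathbf E(\hat\theta-\theta)(\hat\theta-\theta)^T\,(ZZ^T)^{1/2}.$$

For many smoothers this matrix tends to $\sigma^2I$. The effect of the smoothing parameter then appears only in the next term.

Let $\psi_0=1,\psi_1,\dots$ be orthonormal with respect to the law of $X_1$, and let $m=\sum\nu_k\psi_k$. Given $H=\operatorname{diag}(h_k)$, define $\hat\theta_H$ by minimizing

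$$\sum_i\Big(Y_i-\theta^TZ_i-\sum_k a_k\psi_k(X_i)\Big)^2+n\sum_k(h_k^{-1}-1)a_k^2\tag{3}$$

in $\theta$ and $a$, with $a_k=0$ if $h_k=0$. Golubev and Härdle [9] found that the second order term of the risk of $\hat\theta_H$ is

$$IMSE[H,\nu]=\sum_k(1-h_k)^2\nu_k^2+\frac{\sigma^2}{n}\operatorname{tr}H^2 .$$

The main theorem of their subsequent paper [10] concerns a choice of $H$ from a family $\mathcal H$, made with the first $n/\log^{1+\kappa}n$ observations only. It states that the resulting estimator $\theta^*$ satisfies

$$\mathcal M(\theta^*)=\Big\{\sigma^2+[1+o(1)]\min_{H\in\mathcal H}IMSE[H,\nu]\Big\}I .\tag{4}$$

There the noise is Gaussian with known variance and $m$ lies in a Sobolev ball. The family has $O(n)$ elements, with $\operatorname{tr}H\le C\operatorname{tr}H^2$ and $\operatorname{tr}^2H\le Cn/\log n$. Remark 2 of [10] asks whether (4) holds for the estimator used in practice, which minimizes Mallows' $C_p$ on the whole sample.

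Theorem 1 gives a positive answer whenever $n\min IMSE$ exceeds a power of $\log n$. It also covers generalized cross-validation (GCV), which does not need $\sigma$, and traces as large as $n^{1-\delta}$. Theorem 2 is a nonasymptotic result for commuting smoothers and for projections, without any smoothness of $m$. It includes non-Gaussian noise for projections and for commuting smoothers with a spectral gap. Theorem 3 shows that moment conditions on the noise are not enough.

First order efficiency of estimators tuned by $C_p$ or GCV was proved by Chen and Shiau [6]. Linton [14] gave second order expansions for kernel estimators. For a shift parameter in white noise, the second order theory is due to Dalalyan, Golubev and Tsybakov [8], and Dalalyan [7] made it adaptive by Stein shrinkage. Higher order results for regression adjustment, such as Kelley and Wager [11], treat a prescribed set of covariates. Oracle inequalities for $C_p$ and GCV (Li [13], Kneip [12]) bound the norm of the error of the fit. They do not give the exact size of its projection on $Z$, which matters here because the selected smoother depends on $Z$.

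Our proof compares the selected smoother with the one that would be selected if $\theta$ were known. The main step shows that near ties between substantially different smoothers are rare. The idea of studying near optimizers by perturbing the random input is familiar from Beier and Vöcking [4] and Chatterjee [5]. The perturbation we use is one step of Barker's reversible chain [3].

## 2 An adaptive estimator

A smoother is a symmetric $n\times n$ matrix $S_H$, determined by the $X_i$, with $0\le S_H\le I$ and $S_H\mathbf 1=\mathbf 1$. Put $A_H=I-S_H$. The estimator and its hat matrix $U(H)$ are given by

$$\hat\theta_H=(ZA_HZ^T)^{-1}ZA_HY,\qquad Y-U(H)Y=A_H(Y-Z^T\hat\theta_H).\tag{5}$$

The estimator (3) has this form, with $S_H$ the hat matrix of (3) when $Z$ is omitted. Let $\hat H$ minimize one of the criteria

$$C_p(H)=\|Y-U(H)Y\|^2+2\sigma^2\operatorname{tr}U(H),\qquad GCV(H)=\frac{\|Y-U(H)Y\|^2}{(n-\operatorname{tr}U(H))^2},\tag{6}$$

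and put $\hat\theta=\hat\theta_{\hat H}$. The first criterion is (14) of [10].

To keep (5) well defined, we minimize only over *admissible* $H$, those with $ZA_HZ^T\ge n^{-1}ZZ^T$. If there are none, we use ordinary least squares. Ties are broken in a fixed order, and $GCV=\infty$ if its denominator vanishes.

Below, $c$ denotes absolute constants, and $C$ denotes constants that depend only on $d$, $C_0\ge1$ and $\delta\in(0,1)$.

**Theorem 1.** *Let the $X_i$ be i.i.d. in any measurable space, let the $\xi_i$ be Gaussian, and assume (2). Suppose that $\sup_{k,x}|\psi_k(x)|\le C_0$, $\sum|\nu_k|\le C_0\sigma$ and $\#\mathcal H\le n^{C_0}$. Suppose also that for all $H\in\mathcal H$*

$$0\le h_k\le1,\qquad h_0=1,\qquad \operatorname{tr}H\le C_0\operatorname{tr}H^2,\qquad \operatorname{tr}H\le n^{1-\delta}.\tag{7}$$

*Put $r=n\sigma^{-2}\min_H IMSE[H,\nu]$. Then for the estimators (3) and either criterion in (6)*

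$$\Big\|\mathcal M(\hat\theta)-\sigma^2\Big(1+\frac rn\Big)I\Big\|\le C\sigma^2\log^c n\;\frac rn\,\big(r^{-1/8}+n^{-\delta/4}\big).\tag{8}$$

*In particular, $\hat\theta$ satisfies (4) uniformly over all $m$ for which $r\ge\log^{8c+1}n$.*

**Remark 1.** The bases, function classes and families of [10] satisfy these assumptions. Condition (20) of [10], taken over the whole sample, implies the leverage bound in (2).

Some lower bound on $r$ is needed for (4), although none is stated in [10]. If $m=0$ and $\mathcal H=\{\operatorname{diag}(1,0,0,\dots)\}$, then $\mathcal M=\sigma^2I$ exactly, while $IMSE=\sigma^2/n$.

We turn to general smoothers. Let $X_1,\dots,X_n$ be a uniformly random permutation of fixed points $x_1,\dots,x_n$. Put $f=(m(x_i))$, and let the $S_H$ be fixed matrices indexed by these points. The i.i.d. case reduces to this one by conditioning on the unordered sample.

Assume that $\xi_1/\sigma$ has a positive density $p$ and that

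$$|\log p(x)-\log p(y)|\le C_0|x-y|(1+|x|+|y|),\qquad \mathbf E\,e^{|\xi_1|/(C_0\sigma)}\le2.\tag{9}$$

Centred Gaussian, Laplace and logistic laws satisfy (9), as do centred finite Gaussian mixtures. Define

$$D_H=\begin{cases}A_H&\text{for }C_p,\\ nA_H/\operatorname{tr}A_H&\text{for GCV,}\end{cases}\qquad R_H=\frac{\|D_Hf\|^2}{\sigma^2}+\|I-D_H\|_{HS}^2,\qquad R=\min_HR_H .\tag{10}$$

Let $\ell=\log(n\#\mathcal H)$. Put $\kappa=\min(R,\max_H\operatorname{tr}S_H)$ for $C_p$, and $\kappa=0$ for GCV.

**Theorem 2.** *Let $\mathcal H$ be finite. Assume (2), (9), $\|f\|^2\le C_0\sigma^2n$ and $\operatorname{tr}S_H\le(1-\delta)n$. For $C_p$, assume also that $\operatorname{tr}S_H\le C_0\operatorname{tr}S_H^2$. Then*

$$\Big\|\mathcal M(\hat\theta)-\sigma^2\Big(1+\frac Rn\Big)I\Big\|\le\frac{C\sigma^2\ell^c}{n}\big(B+R\sqrt{\kappa/n}\big)\tag{11}$$

*in each of the following cases:*

*(a) the $S_H$ commute, the noise is Gaussian, and $B=R^{7/8}$;*

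*(b) the $S_H$ commute, no $A_H$ has an eigenvalue in $(0,\gamma)$ for some $\gamma\in(0,1]$, and $B=R^{3/4}/\gamma$;*

*(c) the $S_H$ are arbitrary orthogonal projections, and $B=R^{3/4}$.*

**Remark 2.** For a single smoother, Lemma 5 below shows that the GCV version of $\sigma^2R_H/n$ is the excess risk of $\hat\theta_H$, up to $C\sigma^2\log^c n\,\sqrt{R_H}/n$. So (11) compares GCV with the best estimator in the family. This remains true when $R\asymp n$, where even the first order risk depends on $H$.

**Remark 3.** Theorem 2 extends to infinite families for which $\hat H$ exists and is measurable. One replaces $\#\mathcal H$ by the size of an $n^{-4}$-net of the family in operator norm. Rounding $\hat H$ to the net changes the expansions in Lemma 2 by less than their remainders, and the invariance argument in Lemma 5 applies to $\hat\theta$ itself.

A totally ordered family has a net of at most $n^5+1$ points, since $\|S-S'\|\le|\operatorname{tr}(S-S')|$. Thus case (a) covers smoothing splines tuned by GCV over a continuous range with $\operatorname{tr}S_H\le(1-\delta)n$.

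**Remark 4.** Any commuting family can be brought under case (b). For $\gamma\le\delta/2$, replace by zero the eigenvalues of $A_H$ that lie in $(0,\gamma)$. There are $j\le4\|I-D_H\|_{HS}^2$ of them. The matrix $D_H$ moves by at most $C\gamma\sqrt j$ in Hilbert–Schmidt norm, and $\|D_Hf\|$ grows by a factor of at most $1+C\gamma$. Hence $R$ grows by a factor of at most $1+C\gamma$.

We do not prove (11) for unmodified splines with non-Gaussian noise. We have not tried to optimize the exponents.

The density assumption in Theorem 2 cannot be omitted.

**Theorem 3.** *Let $n$ be large and even, $d=1$, $Z_i=\pm1$ with $\sum Z_i=0$, and $\mathbf P(\xi_i=\pm1)=1/2$. There are a vector $f$ with $|f_i|\le1$ and two commuting projection smoothers of rank two such that, for both criteria,*

$$R\asymp n^{1/4}\qquad\text{but}\qquad \mathcal M(\hat\theta)\ge1+c\,n^{-1/2},\quad c>0 .$$

In this example the excess risk exceeds that of the oracle by a factor of order at least $n^{1/4}$.

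## 3 Proofs of Theorems 1–3

Take $\sigma=1$. Lemmas 1–5 use only the assumptions of Theorem 2 that precede (11). Relabel the observations so that $X_i=x_i$. The columns of $Z$ are then permuted by a uniform permutation $\pi$, independent of $\xi$. Put

$$W=f+\xi,\quad V=Z^T(ZZ^T)^{-1/2},\quad \tau=V^T\xi,\quad P=I-\mathbf 1\mathbf 1^T/n,\quad K_H=I-D_H,$$

$$t_H=(ZZ^T)^{1/2}(\hat\theta_H-\theta)=(V^TD_HV)^{-1}V^TD_HW .$$

Define $\hat t$ from $\hat\theta$ in the same way, so that $\mathcal M(\hat\theta)=\mathbf E\hat t\hat t^T$. Admissibility gives $\|\hat t\|\le n\|W\|$, so we may assume that $n$ is large. The assumptions imply

$$\|D_H\|\le1/\delta,\quad \operatorname{tr}D_H\ge\delta n,\quad \|K_H\|_{HS}^2\le R_H,\quad |\operatorname{tr}K_H|\le C_0R_H,\quad 1\le R_H\le Cn.\tag{12}$$

Write $x\prec y$, or $x=O_\prec(y)$, if $\|x\|\le Ty$ for a random variable $T$ with $\|T\|_{L_q}\le C(q+\ell)^c$ for all $q\ge2$. Let $\Lambda$ denote quantities of the form $C\ell^c$. We use three rules.

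- The relation is preserved by sums and products. It is also preserved by maxima of $T$ over at most $C(n\#\mathcal H)^2$ indices, as one sees in $L_{q+\ell}$. Bounds for fixed $H,H'$ may therefore be evaluated at random $H,H'$.
- If an indicator is $\prec n^{-1/8}$, then it is $\prec n^{-10}$, by taking powers.
- If $x\prec y\prec n^5$, then $\mathbf E\|x\|\le\Lambda(\mathbf Ey+n^{-5})$. Indeed, $\mathbf P(T>\Lambda)\le n^{-20}$ for a suitable $\Lambda$, by Markov's inequality.

**Lemma 1.** *(a) Let $(a_i,b_i)$ be i.i.d. centred pairs with $L_q$ norms at most $Cq^2$. For a fixed vector $v$ and a fixed matrix $G$,*

$$\sum v_ia_i\prec\|v\|,\qquad \sum_{i\ne j}G_{ij}a_ib_j\prec\|G\|_{HS}.$$

*In particular, $\xi^TG\xi-\operatorname{tr}G\prec\|G\|_{HS}$.*

*(b) If $v$ and a symmetric matrix $G$ do not depend on $\pi$, then*

$$V^Tv\prec\frac{\|v\|}{\sqrt n},\qquad V^TGV=\frac{\operatorname{tr}G}{n}I+O_\prec\Big(\frac{\|G\|_{HS}}n\Big),\qquad \mathbf E_\pi V^Tvv^TV=\frac{\|Pv\|^2}{n-1}I .$$

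*Proof.* Martingale differences satisfy $\|\sum d_i\|_{L_q}^2\le(q-1)\sum\|d_i\|_{L_q}^2$ for $q\ge2$ (Rio [16]). Apply this once to the linear form, and twice to each of the sums over $i<j$ and $i>j$. This proves (a).

Let $u$ be a column of $V$, or a sum or difference of two columns. It is a random permutation of a centred vector with entries $O(n^{-1/2})$. By [2, Theorem 3.1], every convex 1-Lipschitz function $\varphi$ satisfies

$$\mathbf P(|\varphi(u)-\mathbf E\varphi(u)|>x)\le2e^{-nx^2/C}.$$

By [1, Theorem 2.3], this property implies

$$\mathbf P\big(|u^TGu-\mathbf Eu^TGu|>x\|G\|_{HS}/n\big)\le2e^{-\min(x,x^2)/C}.$$

Also $\mathbf Euu^T=\|u\|^2P/(n-1)$ and $|\operatorname{tr}(PG)/(n-1)-\operatorname{tr}G/n|\le C\|G\|_{HS}/n$. Polarization gives (b). □

Next we separate the part of the criterion that depends on $\pi$. Put

$$e_H=D_HW-\xi,\quad y_H=D_H^2W-\xi,\quad Q_H=V^TK_HV,\quad F_H(w)=\|D_Hw\|^2+2\operatorname{tr}K_H .$$

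Let $\mathcal G$ be the event that $V^TD_HV\ge\delta I/2$ for all $H$.

**Lemma 2.** *We have $\mathbf 1_{\mathcal G^c}\prec n^{-10}$, $\;y_H\prec\sqrt{R_H}$, $\;Q_H=n^{-1}(\operatorname{tr}K_H)I+O_\prec(\sqrt{R_H}/n)$, and*

$$\|e_H\|^2=R_H+O_\prec(\sqrt{R_H}),\qquad F_H(W)=\|\xi\|^2+R_H+O_\prec(\sqrt{R_H}).\tag{13}$$

*On $\mathcal G$ all smoothers are admissible, $t_H\prec1$, and $\hat H$ minimizes*

$$F_H(W)-2\tau^TV^Ty_H+\rho_H,\qquad\text{where }\rho_H\prec R_H/n .\tag{14}$$

*Proof.* Drop the index $H$. We have $e=Df-K\xi$, $\;y=De-K\xi$, and

$$F(W)=\|\xi\|^2+\|e\|^2+2\xi^TDf-2(\xi^TK\xi-\operatorname{tr}K).$$

So (13) and the bounds on $y$ and $Q$ follow from Lemma 1 and (12). Since $V^TDV=n^{-1}(\operatorname{tr}D)I+O_\prec(n^{-1/2})$, the indicator of $\mathcal G^c$ is $\prec n^{-1/2}$, and hence $\prec n^{-10}$. On $\mathcal G$ we have $V^TAV\ge\delta^2I/2$, which gives admissibility.

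The identity $(I-Q)t=\tau+V^Te$ can be written as

$$t-\tau=V^Te+Qt.\tag{15}$$

On $\mathcal G$ it follows that $t\prec1$ and $t-\tau\prec\sqrt{R_H/n}$.

Lemma 1 and (12) show that $V^TDV$ and $V^TD^2V$ both equal $I+O_\prec(R_H/n)$. Moreover $V^TD^2W=\tau+V^Ty$, with $V^Ty\prec\sqrt{R_H/n}$. When the square is expanded, the terms $\tau^T(t-\tau)$ cancel, and we get

$$N_H:=\|D(W-Vt)\|^2=\|DW\|^2-\|\tau\|^2-2\tau^TV^Ty+O_\prec(R_H/n).$$

Put $j_H=\operatorname{tr}[(V^TDV)^{-1}V^TD^2V]$. Then $0\le j_H\le d/\delta$ and $j_H=d+O_\prec(R_H/n)$. By (5),

$$C_p(H)=N_H+2\operatorname{tr}K+2j_H,\qquad GCV(H)=N_H/(n-j_H)^2,$$

each with its own matrix $D$. Since $N_H\prec n$, we have $(n-d)^2GCV(H)=N_H+O_\prec(R_H/n)$. For GCV, $\operatorname{tr}K=0$. This proves (14) in both cases. □

Let $H_0$ minimize $F_H(W)$. This choice does not depend on $\pi$. Let $H_1=\hat H$ on $\mathcal G$, and $H_1=H_0$ otherwise. We abbreviate the indices $H_0,H_1$ to $0,1$, and put

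$$\Delta=(D_1-D_0)W,\qquad \Gamma=(D_1^2-D_0^2)W,\qquad g=F_1(W)-F_0(W)\ge0 .$$

**Lemma 3.** *For $j=0,1$ we have $R_j=R+O_\prec(\sqrt R)$ and $\operatorname{tr}K_j\prec\kappa$. Moreover $\Delta\prec\sqrt R$, $\;\Gamma\prec\sqrt R$, and*

$$g\prec\|\Gamma\|/\sqrt n+R/n .\tag{16}$$

*Proof.* By (13) and (14), $H_j$ minimizes a criterion of the form $R_H+O_\prec(\sqrt{R_H})$. Hence $R_j-R\prec\sqrt{R_j}+\sqrt R$, that is, $\sqrt{R_j}-\sqrt R\prec1$. This gives the first claim, and the bound on $\operatorname{tr}K_j$ follows from (12). The bounds on $\Delta=e_1-e_0$ and $\Gamma=y_1-y_0$ follow from Lemma 2.

Finally, (14) gives $g\le2\tau^TV^T\Gamma+O_\prec(R/n)$. Apply Lemma 1(b) to the vectors $(D_H^2-D_{H'}^2)W$, which do not depend on $\pi$. □

The next lemma is the main step. It improves the bound $\Gamma\prec\sqrt R$ by a factor $R^{1/4}/\sqrt n$ in expectation.

**Lemma 4.** $\mathbf E\|\Gamma\|\le\Lambda R^{3/4}/\sqrt n$.

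*Proof.* We first show that for every $s>0$

$$\mathbf E\|\Gamma\|\le C\,\mathbf Eg/s+\Lambda s\sqrt R .\tag{17}$$

For $s>1$ this follows from Lemma 3, so let $s\le1$. Given $(\xi,\pi)$, draw independent $\chi_i\in\{-1,0,1\}$ with

$$\mathbf P(\chi_i=\pm1\mid\xi,\pi)=\frac12\,\frac{p(\xi_i\pm s)}{p(\xi_i)+p(\xi_i\pm s)} .$$

Put $\xi'=\xi+s\chi$ and $W'=f+\xi'$. The step is reversible with respect to $p$, so $W'$ has the same law as $W$. By (9), both probabilities differ from $1/4$ by at most $Cs(1+|\xi_i|)$.

Write $s\chi=\mu+\zeta$, where $\mu=s\mathbf E(\chi\mid\xi)$. Then

$$|\mu_i|\le Cs^2(1+|\xi_i|),\qquad |\zeta_i|\le2s .$$

Equality of the laws of $\xi_i$ and $\xi_i'$ gives

$$\mathbf E\mu_i=\mathbf E\chi_i=0,\qquad \mathbf E(2\mu_i\xi_i+s^2\chi_i^2)=\mathbf E\xi_i'^2-\mathbf E\xi_i^2=0 .$$

Let $\tilde F_H(w)=F_H(w)-\|w-f\|^2$ and $G=D_H^2-I$. Direct expansion gives

$$\tilde F_H(W')-\tilde F_H(W)=2\zeta^Ty_H+\omega_H,$$

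where

$$\omega_H=2\mu^TD_H^2f+\sum_{i\ne j}G_{ij}(2\mu_i\xi_j+s^2\chi_i\chi_j)+\sum_iG_{ii}(2\mu_i\xi_i+s^2\chi_i^2).$$

Both $\|D_H^2f\|$ and $\|G\|_{HS}$ are at most $C\sqrt{R_H}$. Lemma 1(a) therefore yields $\omega_H\prec s^2\sqrt{R_H}$.

Using only the two candidates $H_0$ and $H_1$ at the point $W'$, we obtain

$$\min_H\tilde F_H(W')\le\min_H\tilde F_H(W)+g+2\min(\zeta^Ty_0,\zeta^Ty_1)+O_\prec(s^2\sqrt R).$$

The two minima over $H$ have the same expectation. The vectors $y_0,y_1$ are functions of $(\xi,\pi)$, and $\zeta$ is conditionally centred. Since $2\min(a,b)=a+b-|a-b|$, it follows that

$$\mathbf E|\zeta^T\Gamma|\le\mathbf Eg+\Lambda s^2\sqrt R .$$

Consider the event $s\max_i(1+|\xi_i|)\le1/C$, with $C$ large enough. On it, every $\zeta_i$ has conditional variance at least $s^2/4$. The inequality $\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}$ then gives

$$\mathbf E(|\zeta^T\Gamma|\mid\xi,\pi)\ge s\|\Gamma\|/C .$$

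The indicator of the complementary event is $\prec s$, so that event contributes at most $\Lambda s\sqrt R$ to $\mathbf E\|\Gamma\|$. This proves (17).

By (16), $C\,\mathbf Eg\le\Lambda_1(\mathbf E\|\Gamma\|/\sqrt n+R/n)$ for some $\Lambda_1=C\ell^c$. Take $s=2\Lambda_1R^{1/4}/\sqrt n$ in (17). The term with $\mathbf E\|\Gamma\|$ on the right then has coefficient at most $1/2$, and the lemma follows. □

**Lemma 5.** *Let $\mathcal E=n\|\mathcal M(\hat\theta)-(1+R/n)I\|$. Then*

$$\mathcal E\le\Lambda\big(\sqrt n\,\mathbf E\|\Delta\|+\sqrt n\,\mathbf E\|\Gamma\|+\sqrt R+R\sqrt{\kappa/n}\big).\tag{18}$$

*If the noise is Gaussian, then also*

$$\mathcal E\le\Lambda\big(\sqrt R\,\mathbf E\|\Delta\|+\sqrt R+R\sqrt{\kappa/n}\big).\tag{19}$$

*Proof.* We have $\hat t\,\mathbf 1_{\mathcal G^c}\prec n^{-8}$, so the expansions of $\hat t$ obtained below on $\mathcal G$ hold everywhere. Lemma 1(b) gives $V^T\Delta\prec\|\Delta\|/\sqrt n$.

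The identity $2\operatorname{tr}(K_1-K_0)=g-W^T\Gamma$ and (16) show that

$$\operatorname{tr}(K_1-K_0)\prec\sqrt n\|\Gamma\|+R/n .$$

Put $a=n/\operatorname{tr}D_0\le1/\delta$. From $(I-Q_1)\hat t=V^TD_0W+V^T\Delta$ and Lemma 2 we get

$$\hat t=aV^TD_0W+O_\prec\Big(\frac{\|\Delta\|+\|\Gamma\|}{\sqrt n}+\frac{\sqrt R}n\Big).$$

Both $\hat t$ and the leading term are $\prec1$. Their outer products therefore differ by a remainder of the same order.

Since $H_0$ does not depend on $\pi$, the $\pi$-average of the leading outer product is $a^2\|D_0W\|^2I/(n-1)$. Now

$$a^2=1+2\operatorname{tr}K_0/n+O_\prec(\kappa^2/n^2),\qquad \|D_0W\|^2-n\prec\sqrt n+R .$$

Hence, by (13) and Lemma 3,

$$a^2\|D_0W\|^2=F_0(W)+O_\prec\Big(\frac\kappa{\sqrt n}+\frac{\kappa R}n\Big)=\|\xi\|^2+R+O_\prec\Big(\sqrt R+\frac{\kappa R}n\Big).$$

Taking expectations proves (18).

Now let the noise be Gaussian. Replacing $W$ by $W+Vx$ adds $x$ to $\hat t$ and leaves $\hat H$ unchanged. So $\hat t-\tau$ is a function of $\pi$ and $(I-VV^T)\xi$. It is therefore independent of $\tau\sim\mathcal N(0,I)$, and

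$$\mathcal M(\hat\theta)=I+\mathbf E(\hat t-\tau)(\hat t-\tau)^T .$$

By (15) and Lemmas 2 and 3,

$$\hat t-\tau=V^Te_0+O_\prec\Big(\frac{\|\Delta\|}{\sqrt n}+\frac{\kappa+\sqrt R}{n}\Big).$$

Every term on the right is $\prec\sqrt{R/n}$. Since $\kappa\le R\le Cn$, it follows that

$$n(\hat t-\tau)(\hat t-\tau)^T=nV^Te_0e_0^TV+O_\prec\big(\sqrt R\|\Delta\|+\sqrt R+R\sqrt{\kappa/n}\big).$$

Finally, $\mathbf 1^Te_0=-\mathbf 1^T\xi\prec\sqrt n$, so $\|Pe_0\|^2=R+O_\prec(\sqrt R)$. Lemma 1(b) now gives (19). □

**Proof of Theorem 2.** In case (a), diagonalize $D_0$ and $D_1$ simultaneously. For $x,x'\ge0$ we have $(x-x')^2\le|x^2-x'^2|$. The Cauchy–Schwarz inequality then gives $\|\Delta\|^2\le\|W\|\,\|\Gamma\|$. By Lemma 4, $\mathbf E\|\Delta\|\le\Lambda R^{3/8}$, and (19) yields (11).

In case (b), the sum of two corresponding eigenvalues is either zero or at least $\gamma$. Hence $\|\Delta\|\le\|\Gamma\|/\gamma$, and we apply (18) and Lemma 4.

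In case (c) with $C_p$, we have $\Delta=\Gamma$, and the same argument applies. With GCV, write $D_j=\alpha_jA_j$ and $z_j=D_j^2W=\alpha_j^2A_jW$. Then

$$\Gamma=z_1-z_0,\qquad \Delta=z_1/\alpha_1-z_0/\alpha_0,\qquad \alpha_j^2=\|z_j\|^2/z_j^TW .$$

By Lemma 1, outside an event whose indicator is $\prec n^{-10}$, we have $\|W\|^2\le Cn$ and $\|A_HW\|^2\ge\delta n/2$ for all $H$. There $\|z_j\|^2$ and $z_j^TW$ are both of order $n$. So $|\alpha_1-\alpha_0|\le C\|\Gamma\|/\sqrt n$, and hence $\|\Delta\|\le C\|\Gamma\|$. Again (18) and Lemma 4 give (11). □

The smoothers in Theorem 1 need not commute, and the next lemma replaces commutativity. Put $r_H=n\,IMSE[H,\nu]\ge1$ and $\eta=n^{-\delta/2}$. For a pair $H,H'$, let

$$\bar r=r_H+r_{H'},\qquad J=D_H^2-D_{H'}^2 .$$

**Lemma 6.** *Under the assumptions of Theorem 1, there is an event of probability at least $1-n^{-10}$, determined by the unordered sample of the $X_i$, on which the following hold for all $H,H'$.*

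*(i) $\operatorname{tr}S_H\le C\min(\operatorname{tr}H,\operatorname{tr}S_H^2)$.*

*(ii) $|R_H-r_H|\le\Lambda(\sqrt{r_H}+\eta r_H)$.*

*(iii) There is a vector $v$, determined by the $X_i$, with $\|v\|^2\le Cn$, $\;\|Jv\|^2\le\Lambda\bar r$, and*

$$\|(D_H-D_{H'})f\|^2\le v^TJf+\Lambda(\sqrt{\bar r}+\eta\bar r).$$

*Proof.* We use two forms of Bernstein's inequality for independent centred summands of norm at most $L$.

- In a Hilbert space, if the second moments sum to at most $b$, the sum has norm at most $C(\sqrt{bx}+Lx)$ with probability at least $1-2e^{-x}$ (Pinelis [15]).
- For symmetric matrices whose expected squares sum to at most $\Sigma$, the same bound holds in operator norm with $b=\|\Sigma\|$ and $x\ge1$. The probability is at least $1-8e^{-x}\operatorname{tr}\Sigma/\|\Sigma\|$ (Tropp [17, Theorem 7.7.1]). This bound passes to $\ell_2$ by truncation.

We take $x=C\log n$ and a union bound over all pairs $H,H'$.

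Let $\Phi_{ik}=\sqrt{h_k/n}\,\psi_k(X_i)$ and $\Xi=\Phi^T\Phi-H$. The rows of $\Phi$ have squared norm at most $L=C_0^2\operatorname{tr}H/n\le C\eta^2$. The matrix inequality with $\Sigma=LH$ gives $\|\Xi\|\le\Lambda\eta\le1/2$. The Hilbert space inequality and (7) give

$$\|\Xi\|_{HS}\le\Lambda\operatorname{tr}H/\sqrt n\le\Lambda\eta\|H\|_{HS}.$$

By (3), $S_H=\Phi(I+\Xi)^{-1}\Phi^T$. Its nonzero eigenvalues are those of $(I+\Xi)^{-1/2}(H+\Xi)(I+\Xi)^{-1/2}$. Hence

$$\operatorname{tr}S_H\le C\operatorname{tr}H,\qquad \operatorname{tr}S_H^2=(1+O(\Lambda\eta))\operatorname{tr}H^2,$$

which proves (i).

Let $\tilde m=\sum s_k\nu_k\psi_k$, where $s_k=1$ if $h_k'\ge h_k$ and $s_k=-1$ otherwise. Let $w=\sum w_k\psi_k$ be either $m$ or $\tilde m$, and identify functions with their vectors of values at the $X_i$. Put

$$b=\sum(1-h_k)w_k\psi_k,\qquad a=\sqrt n\,H^{1/2}(w_k)_k .$$

The function $b$ is bounded by $C$, and $n\mathbf Eb(X_1)^2\le r_H$. We have $w=\Phi a+b$ and $\mathbf E\Phi^Tb=(I-H)a$. With $z=\Phi^Tb-\mathbf E\Phi^Tb$, this gives $\Phi^Tw=(I+\Xi)a+z$, and therefore

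$$A_Hw=b-\Phi(I+\Xi)^{-1}z .$$

Since $\Phi^T\Phi\le I+\Xi$, the last term has norm at most $\sqrt2\|z\|$. Bernstein's inequality gives $\|z\|\le\Lambda\eta\sqrt{r_H}$. It also shows that the empirical inner product of two such functions $b$ differs from its mean by at most $\Lambda\sqrt{\bar r}$. Thus, for $G,\tilde G\in\{H,H'\}$ and $w,\tilde w\in\{m,\tilde m\}$,

$$(D_Gw)^TD_{\tilde G}\tilde w=n\sum_k(1-G_{kk})(1-\tilde G_{kk})w_k\tilde w_k+O\big(\Lambda(\sqrt{\bar r}+\eta\bar r)\big).\tag{20}$$

For GCV we have used here that $\alpha=n/\operatorname{tr}A_H=1+O(\eta^2)$.

Assertion (ii) follows from (20) with $H'=H$ and the estimate of $\operatorname{tr}S_H^2$. For GCV, use in addition the identity $\|K_H\|_{HS}^2=\alpha^2(\operatorname{tr}S_H^2-\operatorname{tr}^2S_H/n)$.

For (iii), take $v=\tilde m$. By (20), $\|Jv\|\le C(\|D_Hv\|+\|D_{H'}v\|)\le\Lambda\sqrt{\bar r}$. The remaining inequality follows from (20) and

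$$(h_k-h_k')^2\le s_k\big[(1-h_k)^2-(1-h_k')^2\big].\qquad\square$$

**Proof of Theorem 1.** Since $\|\hat t\|\le n\|W\|$, the complement of the event in Lemma 6 contributes $O(n^{-7})$ to $\mathcal M(\hat\theta)$. Condition on an unordered sample in that event.

By (i), the assumptions of Lemmas 1–5 hold, and $\kappa/n\le C\eta^2$. By (ii),

$$r_H\le\Lambda R_H,\qquad |R-r|\le\Lambda(\sqrt r+\eta r).\tag{21}$$

It remains to bound $\Delta$. Fix $H,H'$ and write $D,D'$ for their matrices.

For the signal, (iii) and Lemma 1 give

$$v^TJf=v^TJW-(Jv)^T\xi\prec\sqrt n\|JW\|+\sqrt{\bar r}.$$

For the noise, Lemma 1 gives $\|(D-D')\xi\|^2\prec\|D-D'\|_{HS}^2$. All $x,x'\ge0$ satisfy

$$(x-x')^2\le|x^2-x'^2|\,(|1-x|+|1-x'|),$$

as one checks separately for $x+x'\ge1$ and $x+x'<1$. Apply this to all pairs of eigenvalues of $D$ and $D'$, and sum with weights equal to the squared inner products of the eigenvectors. These weights form a doubly stochastic matrix, so the Cauchy–Schwarz inequality yields

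$$\|D-D'\|_{HS}^2\le\|J\|_{HS}\big(\|K_H\|_{HS}+\|K_{H'}\|_{HS}\big)\le\Lambda\sqrt{\bar r}\,\|J\|_{HS}.$$

Put $\beta^2=\|Jf\|^2+\|J\|_{HS}^2$. Since $\|J\|\le C$, Lemma 1 gives $\|JW\|^2=\beta^2+O_\prec(\beta)$. Hence $\|J\|_{HS}\le\beta\prec\|JW\|+1$.

Combining these bounds with (iii) and $\bar r\le Cn$, we get

$$\|(D-D')W\|^2\prec\sqrt n\,\|JW\|+\sqrt{\bar r}+\eta\bar r .$$

Evaluate this at $(H_1,H_0)$, where $\bar r\prec R$ by (21) and Lemma 3. Lemma 4 then gives $\mathbf E\|\Delta\|^2\le\Lambda(R^{3/4}+\eta R)$. By (19),

$$\mathcal E\le\Lambda(R^{7/8}+\eta^{1/2}R).$$

Use (21) and average over the sample to obtain (8). □

**Proof of Theorem 3.** Let $k\asymp n^{1/4}$ be even. Take two disjoint blocks of $k$ coordinates. Let $v$ and $v'$ be centred unit vectors supported on these blocks, with entries $\pm k^{-1/2}$. Put

$$f=\sqrt k(v+v'),\qquad S=\mathbf 1\mathbf 1^T/n+vv^T,\qquad S'=\mathbf 1\mathbf 1^T/n+v'v'^T .$$

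Then $R\asymp k$. Write $u=V$, and define

$$a=v^TW=\sqrt k+v^T\xi\in[0,2\sqrt k],\qquad x=u^TAW=u^TW-a\,u^Tv,\qquad q=u^TAu\in[1-k/n,1].$$

Primed quantities are defined in the same way from $v'$.

Both hat matrices have trace 3. So both criteria select the smaller residual sum of squares, which for $S$ equals $\|PW\|^2-a^2-x^2/q$. The corresponding estimator satisfies $t^2=x^2/q^2\ge x^2/q\ge x^2$.

Suppose first that $a\ne a'$. Then $|a^2-a'^2|\ge1/k$, because $\sqrt k\,a$ and $\sqrt k\,a'$ are nonnegative integers. Lemma 1(b) gives $x^2/q-x'^2/q'\prec\sqrt{k/n}$, and $k\sqrt{k/n}\asymp n^{-1/8}$. Thus, outside an event whose indicator is $\prec n^{-10}$, the selected smoother is the one with the larger value of $a$. That choice does not depend on $\pi$.

If instead $a=a'$, then

$$\hat t^2\ge\max(x^2,x'^2)=\tfrac12(x^2+x'^2)+\tfrac12|x^2-x'^2| .$$

In all cases $\mathbf E_\pi x^2$ and $\mathbf E_\pi x'^2$ are at least $(\|PW\|^2-4k)/(n-1)$. Also $\mathbf E\|PW\|^2=n-1+2k$. Therefore

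$$\mathcal M(\hat\theta)\ge1-Ck/n+\tfrac12\,\mathbf E\,\mathbf 1_{\{a=a'\}}|x-x'|\,|x+x'| .$$

Condition on $\pi$ and on the noise in the two blocks. This fixes $a$, $a'$ and $x-x'$. The sum $x+x'$ is then a constant plus $2\sum u_i\xi_i$, taken over the remaining coordinates. By symmetry and Khintchine's inequality, its conditional mean absolute value is at least $c>0$.

On $\{a=a'\}$ we have $|x-x'|=a|u^T(v-v')|$. The variable $u^T(v-v')$ has second moment $2/(n-1)$. Its fourth moment is at most $C/n^2$, by the concentration inequality used in Lemma 1(b). So its mean absolute value is at least $c/\sqrt n$.

Finally, by the symmetry $\xi\mapsto-\xi$,

$$\mathbf E\,a\mathbf 1_{\{a=a'\}}=\sqrt k\,\mathbf P(a=a')=\sqrt k\binom{2k}{k}4^{-k}\ge\frac12 .$$

Hence $\mathcal M(\hat\theta)\ge1+cn^{-1/2}-Cn^{-3/4}$, which proves the theorem. □
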